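\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\newtheorem{hypo}{A}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{res}[thm]{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\Lc}{\mathscr{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Minimax estimation of a periodic drift for a jump diffusion\\
with known noise: aliasing and resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the process $dX_t=b(X_t)dt+dZ_t$, sampled at times $0,\Delta,\ldots,n\Delta$. The drift is periodic, with H\"older regularity $\alpha\geq2$. The noise is a known subordinated Brownian motion, with or without a Gaussian part, which satisfies a scaling condition of index larger than $1/2$. Let $\delta$ be the typical size of $Z_\Delta$. We assume that $\Delta$ is small (it may be fixed), that $\delta$ is polynomially larger than $\Delta^2$, and that $n\Delta$ is large enough. We find the minimax sup-norm risk up to constants, uniformly in $n$, $\Delta$ and the noise, and we attain it without knowing $\alpha$. When $\delta<\Delta$, two regimes separate the high-frequency and low-frequency rates. In the first, the squared risk stays at $\Delta^{2\alpha}$ as $n$ grows. In the second, it is of order $(\delta\ln(n)/n)^{\alpha/(\alpha+1)}$.
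\end{abstract}

\section{Introduction}

Let $X$ be the solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+dZ_t,\qquad Z_t=\sigma W_t+L_t,
\end{equation}
where $W$ is a Brownian motion, $\sigma\geq0$, and $L$ is an independent symmetric L\'evy process without Gaussian part. We observe $X_0,X_\Delta,\ldots,X_{n\Delta}$ and ask how well $b$ can be estimated.

Schmisser \cite{Sch} extended the penalised least-squares estimator of \cite{CGR} to jump diffusions. With $\sigma$ bounded below, she showed that cutting off the large increments reduces the variance on a space of dimension $D$ to about $\sigma^2D/(n\Delta)$, at the cost of a remainder which depends on the Blumenthal--Getoor index. She also pointed out that the minimax rates were unknown. Her variance term suggests that the drift becomes much easier to estimate when $\sigma$ is small or zero. This raises the question of how the optimal risk depends on $\sigma$, on the small jumps and on $\Delta$ together.

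Noguchi and Ogihara \cite{NO} recently obtained minimax rates up to logarithms, in any dimension, when the Brownian part is non-degenerate and $n\Delta^2\to0$. These are the rates of a diffusion without jumps (see \cite{Hof}). Dexheimer \cite{Dex} treats the sup-norm risk for a continuous record. For parametric drifts, the conditions on $\Delta$ were weakened in \cite{GLM,AG}. For noise which is locally stable of index $\beta$, the parametric rate is $\sqrt n\Delta^{1-1/\beta}$ \cite{Mas,KM}, and a kernel estimator for stable noise is studied in \cite{LQ}. For diffusions, the rates at a fixed step are given in \cite{GHR}, and \cite{Cho} constructs a volatility estimator which is optimal at both high and low frequency.

In this paper, we answer the question when $b$ is periodic with regularity $\alpha\geq2$ and $Z$ is a known subordinated Brownian motion. Write $\E e^{iuZ_t}=e^{-t\psi(u)}$ and define $\delta$ by $\Delta\psi(1/\delta)=1$. Under the assumptions of Section \ref{sec:ass}, which bear on the growth of $\psi$, on $\delta$ and on $n\Delta$, and for $\Delta$ small, the minimax squared sup-norm risk is of order
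\[
\inf_{h>0}\Big\{h^{2\alpha}+V(h)\frac{\ln n}{n}\Big\},
\]
where
\begin{equation}\label{eq:V}
V(h)=\begin{cases}
\delta^2/(\Delta^2h)&\text{if }h\geq\delta\vee\Delta,\\
\delta/h^2&\text{if }\delta\leq h<\Delta,\\
(1+h\psi(1/h))^2/h&\text{if }h<\delta.
\end{cases}
\end{equation}
When $\delta\asymp\sigma\sqrt\Delta$, the first line gives the variance term of \cite{Sch}, with $D=1/h$. The second line is present only if the drift moves the process further than the noise during one step, as happens for a small $\sigma$ or a stable noise of index less than 1. In that case $V$ jumps by the factor $\Delta/\delta$ at $h=\Delta$. The risk has a plateau, and then decreases with the exponent $\alpha/(\alpha+1)$.

The reason is that an increment averages $b$ over the distance travelled in one step. A perturbation which has this distance as a period hardly changes the location of the increments. Such aliasing is known for ordinary differential equations \cite{SS}, and is related to boxcar deconvolution \cite{JR}. Here, however, the perturbation does change the \emph{spread} of the increments. The optimal estimator combines location and spread along about $h/\delta$ points of an orbit of the flow.

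The lower bound holds a fortiori if the noise is unknown. The upper bound does not cover unknown or state-dependent noise, which \cite{Sch} allows, and we do not study the computation of the estimators.

Section \ref{sec:ass} gives the assumptions. The estimators are built in Sections \ref{sec:first} and \ref{sec:second}. Section \ref{sec:low} contains the lower bound and examples. The theorems are proved in Section \ref{sec:proofs}, and the lemmas in Section \ref{sec:aux}.

\section{Assumptions}\label{sec:ass}

We fix $\kappa\in(0,1)$, $\beta_0\in(1/2,1)$, $R>0$ and $\bar\alpha\geq2$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these four numbers. All statements are for $\Delta\leq\Delta_0$ and $n\geq n_0$, where $\Delta_0$ and $n_0$ are such constants.

\subsection{Assumptions on the model}

\begin{hypo}\label{A1}
The law of $Z$ is known, and $Z_t=B_{S_t}$, where $B$ is a Brownian motion and $S$ an independent subordinator with drift $\sigma^2$ and L\'evy measure $\Pi$. Thus
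\[
\psi(u)=\frac{\sigma^2u^2}{2}+\int_0^\infty(1-e^{-su^2/2})\Pi(ds).
\]
\end{hypo}

In other words, the L\'evy density of $L$ is a mixture of centred Gaussian densities. This covers symmetric stable, tempered stable and normal inverse Gaussian processes, and compound Poisson processes with Gaussian or Laplace jumps. No moment is required. On $(0,\infty)$, $\psi$ is increasing and $\psi(u)/u^2$ is non-increasing.

\begin{hypo}\label{A2}
The function $\psi$ is unbounded, $\kappa\leq\psi(1)\leq1/\kappa$, and
\[
\psi(tu)\geq\kappa t^{\beta_0}\psi(u)\quad\text{whenever }t\geq1\text{ and }\psi(u)\geq1/\kappa.
\]
\end{hypo}

Let $\Hc=\Hc(\alpha,R)$ be the set of 1-periodic functions $b$ of class $C^k$, $k=\lfloor\alpha\rfloor$, such that $\norm{b^{(j)}}_\infty\leq R$ for $0\le j\leq k$ and $|b^{(k)}(x)-b^{(k)}(y)|\leq R|x-y|^{\alpha-k}$. These sets are convex and decrease with $\alpha$.

\begin{hypo}\label{A3}
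The drift belongs to $\Hc(\alpha,R)$, with $2\leq\alpha\leq\bar\alpha$. The variable $X_0$ is uniform on $[0,1]$ and independent of $Z$.
\end{hypo}

The law of $X_0$ is used only for the lower bound.

\subsection{Assumptions on the sampling scheme}

Set $N=n/\ln n$ and
\[
h_n=h_n(\alpha)=\min\{h>0:\ V(h)\leq Nh^{2\alpha}\}.
\]
By A\ref{A2}, $V(h')\gtrsim V(h)$ for $h'\leq h$. Hence $h_n^{2\alpha}\asymp\inf_h\{h^{2\alpha}+V(h)/N\}$.

\begin{hypo}\label{A4}
We have $\delta\geq\kappa\Delta^{1/\beta_0}$ and $n\Delta h_n\geq n^\kappa$.
\end{hypo}

The second condition ensures that every interval of length $h_n$ is visited often. It plays the role of the bound on the dimension in \cite{Sch}. Suppose that $\Delta\geq n^{-\gamma}$. Then this condition holds, for $\kappa$ small, if $\gamma<1/2$, because either $h_n\geq\Delta$, or $V(h_n)\gtrsim1$ and $h_n\gtrsim n^{-1/4}$. If $\sigma>0$ is fixed, it holds for any $\gamma<1$, because $V(h)\gtrsim1/(\Delta h)$.

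By A\ref{A2}, $\delta^2\leq\Delta/\kappa$. Therefore
\begin{equation}\label{eq:theta}
\vartheta:=(\delta+\Delta)^2/\delta\lesssim\Delta^{1/2}+\Delta^{2-1/\beta_0}
\end{equation}
is as small as we wish. We also have, for some constant $c>0$,
\begin{equation}\label{eq:hn}
n^{-3}\lesssim h_n^{2\alpha}\lesssim n^{-c}.
\end{equation}
The first inequality follows from $V(1)=\delta^2/\Delta^2\geq\Delta^2$. For the second, put $h=h_n/2$, note that $Nh^{2\alpha}<V(h)\lesssim h^{-3}+(\Delta h)^{-1}$, and use A\ref{A4}.

\section{Median estimator of the drift}\label{sec:first}

The first estimator inverts a family of sign tests, as in \cite{DJ}. If $1/\ell$ is an integer, the \emph{$\ell$-cells} are the intervals $[j\ell,(j+1)\ell)$ modulo 1. In each half of the sample, we keep for each cell the first $\lfloor c_0n\ell\rfloor$ indices $k$ such that $X_{k\Delta}$ lies in this cell. The constant $c_0$ comes from Lemma \ref{lem:visits}.

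Let $\bar h=h_n\vee\delta\vee\Delta$. In the first half of the sample, we use cells of length $\ell_1\in[M_1\bar h,2M_1\bar h]$, where $M_1$ is a large constant. Put $m_1=\lfloor c_0n\ell_1\rfloor$ and $z_1=2\sqrt{\ln(n)/m_1}$. For $a\in\Hc$, let $\mathrm{med}_a(x)$ be the median of $X_\Delta$ when $X_0=x$ and the drift is $a$. We say that $a$ is \emph{accepted} if, in every cell, the proportion of kept indices such that
\[
X_{(k+1)\Delta}\leq\mathrm{med}_a(X_{k\Delta})
\]
differs from $1/2$ by at most $z_1$.

Fix a sequence which is dense in $\Hc$ for the sup-norm, and let $\tilde b$ be its first accepted element. Here and below, an estimator is set to 0 if its construction fails.

\begin{thm}\label{thm:first}
Under A\ref{A1}--A\ref{A4}, we have $\norm{\tilde b-b}_\infty\lesssim\bar h^\alpha$ with probability $1-O(n^{-4})$.
\end{thm}

If $h_n\geq\delta\vee\Delta$, this is the rate we want, and we set $\hat b=\tilde b$.

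\section{Refined estimator of the drift}\label{sec:second}

Suppose now that $h:=h_n<\delta\vee\Delta$. We use the second half of the sample to choose among the accepted functions.

Let $\Lc$ be the generator of $Z$, $p$ the density of $Z_\Delta$, and $\ph$ the flow at time $\Delta$ of the equation $\dot x=\tilde b(x)$. For a periodic function $w$ and a compactly supported function $\rho$, set
\[
f^\circ(x,y)=w(x)\rho(y-x),\qquad
F^\circ(x,y)=\tilde b(x)w'(x)\rho(y-x)-(\Lc_x-\Lc_y)f^\circ(x,y),
\]
and $F_{w,\rho}(x,y)=F^\circ(\ph(x),y)$. The subscript of $\Lc$ shows the variable on which it acts.

We use one function $\rho$ for the location and one for the spread. Let $\zeta$ be smooth, even, supported by $[-1,1]$ and non-increasing on $[0,1]$, with $\zeta(0)=1$. For a small constant $\eta$, set
\[
\rho_1(t)=c_1t\,\zeta(t/\delta),\qquad\rho_2(t)=c_2\delta\,\zeta(t/(\eta\delta)).
\]
We choose $c_1$ and $c_2$ so that $\int\rho_1'p=1$ and $\int t\rho_2'(t)p(t)dt=-\delta$. Then $\rho_2'p=\delta\chi'$, where $\chi$ is an even probability density supported by $[-\eta\delta,\eta\delta]$.

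Let $J$ be a smooth even kernel supported by $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,\lfloor\bar\alpha\rfloor$. Put $J_r=r^{-1}J(\cdot/r)$ and $r_0=h\vee\eta\delta$. For each $x_0\in\{1/n,2/n,\ldots,1\}$ and each $r=2^jr_0<\ell_1/\eta$, $j\geq0$, define
\[
K=\lceil\eta r/\delta\rceil,\qquad x_k=\ph(x_{k-1}),\qquad u_k(x)=\int_{-\infty}^{x-x_k}(J_r-J_{2r}).
\]
The functions $u_k$ have small supports, and we extend them periodically. Set
\[
w_1=\sum_{k=1}^{K-1}\Big(1-\frac kK\Big)u_k',\qquad w_2=\frac1{K\delta}\sum_{k=0}^{K-1}u_k.
\]
Let $\mathscr F$ be the family of all the functions $F_{w_1,\rho_1}$ and $F_{w_2,\rho_2}$. If $h<\eta\delta$, we add to $\mathscr F$, for each $x_0$, the functions $G'(y)$ and $\Lc G(y)$, where $G$ is the periodic extension of
\[
G(y)=\int_{-\infty}^{y-x_0}(J_h-J_{r_0}*\chi).
\]

For $F$ such that $F(x+1,y+1)=F(x,y)$, write
\[
|F|_q=\sup_t\Big(\int_0^1|F(x,\ph(x)+t)|^qdx\Big)^{1/q},\qquad
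\tau(F)=\frac{|F|_2}{\sqrt N}+\frac{\norm F_\infty+|\nabla F|_1}{N}.
\]
Let $Q^aF(x)$ be the expectation of $F(x,X_\Delta)$ when $X_0=x$ and the drift is $a$. In the second half of the sample, we use cells of length $\ell_2\in[M_2/N,2M_2/N]$ and put $m_2=\lfloor c_0n\ell_2\rfloor$. The estimator $\hat b$ is the first accepted element $a$ of the dense sequence such that
\begin{equation}\label{eq:test}
\Big|\frac{\ell_2}{m_2}\sum_{k\text{ kept}}\big(F(X_{k\Delta},X_{(k+1)\Delta})-Q^aF(X_{k\Delta})\big)\Big|\leq M_3\tau(F)\quad\text{for all }F\in\mathscr F.
\end{equation}
Here $M_2$ and $M_3$ are large constants.

\begin{thm}\label{thm:second}
Under A\ref{A1}--A\ref{A4}, there is a constant $C_0$ such that $\norm{\hat b-b}_\infty\leq C_0h_n^\alpha$ with probability $1-O(n^{-4})$. In particular, $\E\norm{\hat b-b}_\infty^2\lesssim h_n^{2\alpha}$.
\end{thm}

To adapt to $\alpha$, we use Lepski's method \cite{Lep}. For $\alpha_j=2+j/\ln n\leq\bar\alpha$, $j\geq0$, let $\hat b_j$ be the estimator built for the regularity $\alpha_j$, and let $e_j=C_0h_n(\alpha_j)^{\alpha_j}$. Take the largest $j$ such that
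\[
\max_{i\leq j}(\hat b_i-e_i)\leq\min_{i\leq j}(\hat b_i+e_i)\quad\text{everywhere}.
\]
Let $b^*$ be the left-hand side for this $j$, truncated to $[-R,R]$.

\begin{thm}\label{thm:adapt}
Assume A\ref{A1}--A\ref{A3}, and A\ref{A4} with $h_n(2)$. For every $\alpha\in[2,\bar\alpha]$,
\[
\sup_{b\in\Hc(\alpha,R)}\E\norm{b^*-b}_\infty^2\lesssim h_n(\alpha)^{2\alpha}.
\]
\end{thm}

\section{Lower bound and examples}\label{sec:low}

\begin{thm}\label{thm:low}
Under A\ref{A1}--A\ref{A4}, for $\Delta\leq\Delta_0$ and $n\geq n_0$,
\[
\mathscr R_n:=\inf_{\check b}\sup_{b\in\Hc(\alpha,R)}\E\norm{\check b-b}_\infty^2\asymp h_n^{2\alpha}\asymp\inf_{h>0}\Big\{h^{2\alpha}+\frac{V(h)}N\Big\},
\]
where $\check b$ ranges over all estimators based on $X_0,X_\Delta,\ldots,X_{n\Delta}$.
\end{thm}

If $\delta\leq\Delta$, this gives the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
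\hline
regime&range of $N=n/\ln n$&order of $\mathscr R_n$\\\hline
high frequency&$N\leq\delta^2\Delta^{-2\alpha-3}$&$(\delta^2/(N\Delta^2))^{2\alpha/(2\alpha+1)}$\\\hline
aliasing&$\delta^2\Delta^{-2\alpha-3}\leq N\leq\delta\Delta^{-2\alpha-2}$&$\Delta^{2\alpha}$\\\hline
resonance&$\delta\Delta^{-2\alpha-2}\leq N\leq\delta^{-2\alpha-1}$&$(\delta/N)^{\alpha/(\alpha+1)}$\\\hline
low frequency&$N\geq\delta^{-2\alpha-1}$&depends on $\psi$\\\hline
\end{tabular}
\end{center}
On the second line, the value of $N$ can be multiplied by $\Delta/\delta$ without changing the order of the risk. In the two examples below, the condition $n\Delta h_n\geq n^\kappa$ remains in force.

\subsection*{Model 1: noise of index $\beta$}

Let $Z$ be a fixed process satisfying A\ref{A1}, with $\psi(u)$ of order $u^\beta$ at infinity and $1/2<\beta\leq2$. Any $\sigma>0$ gives $\beta=2$. Then $\delta\asymp\Delta^{1/\beta}$. If $\beta\geq1$, there are two regimes:
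\[
\mathscr R_n\asymp(N\Delta^{2-2/\beta})^{-2\alpha/(2\alpha+1)}+N^{-2\alpha/(2\alpha+2\beta-1)}.
\]
In particular, for a fixed $\sigma>0$, the minimax risk in this model has no remainder depending on the Blumenthal--Getoor index. If $\beta<1$, the four regimes of the table occur, and the last rate is $N^{-2\alpha/(2\alpha+1)}$.

\subsection*{Model 2: small Brownian part and finitely many jumps}

Let $L$ be a fixed compound Poisson process with centred Gaussian or Laplace jumps, and let $\Delta^q\leq\sigma\leq1$ for a fixed $q<3/2$. Then $\delta\asymp\sigma\sqrt\Delta$, and the constants do not depend on $\sigma$. If $\sigma\geq\sqrt\Delta$,
\[
\mathscr R_n\asymp(\sigma^2/(N\Delta))^{2\alpha/(2\alpha+1)}+(\sigma^4/N)^{2\alpha/(2\alpha+3)}.
\]
If $\sigma<\sqrt\Delta$, the table applies, and the last rate is $N^{-2\alpha/(2\alpha+1)}+(\sigma^4/N)^{2\alpha/(2\alpha+3)}$.

\section{Proofs}\label{sec:proofs}

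The norm $\norm\cdot_q$ is taken on $[0,1]$ for periodic functions, and on $\mathbb R$ otherwise. Let $\gamma_s$ be the $\mathscr N(0,s)$ density and $H_s$ the convolution with $\gamma_s$. We have
\begin{equation}\label{eq:gen}
\Lc=\frac{\sigma^2}2\partial^2+\int(H_s-1)\Pi(ds),\qquad\sigma^2+\int(s\wedge r^2)\Pi(ds)\asymp r^2\psi(1/r).
\end{equation}
If $g$ is the difference of two elements of $\Hc$, Taylor's formula gives, for all $r>0$,
\begin{equation}\label{eq:interp}
\norm{g-J_r*g}_\infty\lesssim r^\alpha,\qquad\norm{g'}_\infty\lesssim\norm g_\infty/r+r^{\alpha-1}.
\end{equation}

We condition on the subordinator, as in \cite{Kus}, and also on a Brownian bridge. For $s\leq\Delta$, set
\[
\Sigma=S_\Delta,\qquad\lambda_s=S_s/\Sigma,\qquad Z_s^\circ=Z_s-\lambda_sZ_\Delta,\qquad Z^*=\sup_{s\leq\Delta}|Z_s^\circ|,
\]
and let $\mathscr G$ be generated by $S$ and $Z^\circ$. Given $\mathscr G$, $Z_\Delta$ has the law $\mathscr N(0,\Sigma)$. Given $S$, $Z^*/\sqrt\Sigma$ is bounded by the sup-norm of a standard Brownian bridge. For a drift $a$ and $z\in\mathbb R$, let $X[z]$ solve
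\[
X_s[z]=x+\int_0^sa(X_u[z])du+Z_s^\circ+\lambda_sz,
\]
and put $T(z)=X_\Delta[z]$. Then $X_\Delta=T(Z_\Delta)$ and
\begin{equation}\label{eq:Y}
\partial_zX_s[z]=\int_{[0,s]}\exp\Big(\int_u^sa'(X_t[z])dt\Big)d\lambda_u.
\end{equation}
So $T$ is an increasing diffeomorphism. Given $\mathscr G$, the density of $X_\Delta$ at $T(z)$ is $\gamma_\Sigma(z)/T'(z)$. We denote the unconditional density by $p^a(x,\cdot)$.

\begin{lem}\label{lem:dens}
Let $a,\tilde a\in\Hc$ with $\norm{a-\tilde a}_\infty\leq\delta$, and let $\ph$ be the flow of $\tilde a$ at time $\Delta$.
\begin{enumerate}
\item For each $k\geq1$, $\E(\delta^2/\Sigma)^k\leq C_k$. For $M\geq1$, $\Pb(\Sigma>M^2\delta^2)\lesssim\Delta+M^{-\beta_0}$.
\item $T'=1+O(\Delta)$ and $|T(z)-\ph(x)-z|\lesssim\Delta(\delta+Z^*+|z|)$.
\item $|p^a(x,\ph(x)+t)-p(t)|\leq\Delta\bar p(t)$, where $\bar p$ does not depend on $(a,\tilde a,x)$ and $\int\bar p\lesssim1$.
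\item The quartiles of $p^a(x,\cdot)$ are $\ph(x)+O(\delta)$, and $p^a(x,\cdot)\gtrsim1/\delta$ between them. Moreover, $0<c_1\lesssim1$ and $0<c_2\lesssim1/\eta$.
\item Modulo 1, the density of $X_\Delta$ is $O(1/\delta)$, and for $t\geq1$ the density of $X_t$ is at least a constant $c_*>0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:visits}
There are constants $c_0,c>0$ such that a given $\ell$-cell is visited at least $c_0n\ell$ times in a given half of the sample, except with probability $\exp(-c\min\{n\ell,n\Delta(\ell\vee\delta)\})$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:first}}

We prove a stronger statement, which is used again later. With probability $1-O(n^{-4})$, all functions of $\Hc$ close enough to $b$ are accepted, and every accepted $a$ has the following property, where $g=a-b$ and $\ep=\norm g_\infty$:
\begin{equation}\label{eq:sign}
|g|\geq\ep/2\text{ on an interval of length }4\ell_1\quad\Longrightarrow\quad\ep\lesssim h_n^\alpha.
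\end{equation}

\paragraph{Step 1: the favourable event.}
By Lemma \ref{lem:visits} and A\ref{A4}, all cells are visited $m_1$ times with the required probability, and $z_1$ is small. At the successive visits to a cell, apply the true conditional distribution function to the next observation. This gives independent uniform variables. By Hoeffding's inequality, we may assume that in every cell their empirical distribution function is within $z_1$ of the identity at $1/2$ and at $1/2\pm3z_1$.

Then $b$ is accepted. So are its close neighbours, since $\mathrm{med}_a$ is continuous in $a$ and ties have probability 0. By Lemma \ref{lem:dens}(4), the quantiles of levels $1/2\pm3z_1$ are $\mathrm{med}_b(x)+O(\delta z_1)$. Hence $a$ is rejected if $\mathrm{med}_a-\mathrm{med}_b\geq C\delta z_1$ on a whole cell, and likewise with the opposite sign.

\paragraph{Step 2: displacement of the median.}
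Suppose that $g\geq\ep/2$ on an interval of length $4\ell_1$; the other sign is treated in the same way. This interval contains three consecutive cells. Take $x$ in the middle one, and consider the drifts $a_\theta=b+\theta g$, $0\leq\theta\leq1$. Let $y_\theta=\mathrm{med}_{a_\theta}(x)$, $z=T^{-1}(y_\theta)$ and $f=\gamma_\Sigma(z)/T'(z)$. Differentiating the equation $\Pb(X_\Delta\leq y_\theta)=1/2$ gives
\[
\frac{dy_\theta}{d\theta}=\frac{\E[f\,\partial_\theta T(z)]}{\E f},\qquad
\partial_\theta T(z)=\int_0^\Delta\exp\Big(\int_s^\Delta a_\theta'(X_t[z])dt\Big)g(X_s[z])ds.
\]
The differentiation is justified by $f\lesssim\Sigma^{-1/2}$. We apply Lemma \ref{lem:dens} with both drifts equal to $a_\theta$. It gives $\E f\gtrsim1/\delta$ and
\[
\E[f\mathbf 1_{Z^*>M\delta}]\lesssim\delta^{-1}\Pb(Z^*>M\delta)^{1/2}.
\]
For a large constant $M$ and $\Delta$ small, the left-hand side is at most $\E f/10$.

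On $\{Z^*\leq M\delta\}$, we have $|z|\lesssim\delta$, so $X[z]$ stays within $\ell_1$ of $x$ if $M_1$ is large. On this event, $\partial_\theta T(z)\geq e^{-R\Delta}\Delta\ep/2$. In all cases, $|\partial_\theta T|\leq e^{R\Delta}\Delta\ep$. Thus $dy_\theta/d\theta\geq\Delta\ep/4$, and Step 1 gives $\Delta\ep\lesssim\delta z_1$. Therefore
\[
\ep^2\lesssim V(\bar h)/N\lesssim V(h_n)/N\leq h_n^{2\alpha},
\]
which is \eqref{eq:sign}.

\paragraph{Step 3: conclusion.}
Apply \eqref{eq:interp} with $r$ a large multiple of $\ell_1$. On any interval of length $4\ell_1$, the oscillation of $g$ is at most $\ep/4+C\ell_1^\alpha$. So either $\ep\leq4C\ell_1^\alpha$, or \eqref{eq:sign} applies near a maximum of $|g|$. Every accepted $a$ thus satisfies $\norm{a-b}_\infty\lesssim\bar h^\alpha$.\qed

\subsection{Proof of Theorem \ref{thm:second}}

We may assume that $h=h_n<\delta\vee\Delta$. We condition on the first half of the sample and work on the event of the previous proof. Since $\bar h^\alpha\leq\vartheta\delta$, the function $b$ and all accepted functions are within $\delta$ of $\tilde b$. Moreover, $V(h)\gtrsim\delta/\Delta^2$, so $N\geq V(h)/h^4\gtrsim1/(\delta\Delta^2\vartheta^2)$. Hence
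\begin{equation}\label{eq:N}
N\geq1/(\delta\Delta^2).
\end{equation}
In this proof, dependence on $\eta$ is shown by a subscript. We choose $\eta$ before $\Delta_0$.

\paragraph{Step 1: consequences of the tests.}
Put $P^a[F]=\int_0^1Q^aF(x)dx$. Let $a\in\Hc$ be within $\delta$ of $\tilde b$, and write $g=a-b$ and $\ep=\norm g_\infty$. We have $\partial_xX_\Delta=1+O(\Delta)$, and $|\partial_\theta X_\Delta|\lesssim\Delta\ep$ along the drifts $b+\theta g$. Lemma \ref{lem:dens}(3) then gives
\begin{equation}\label{eq:basic}
|P^a[F]|\lesssim|F|_1,\qquad\norm{(Q^aF)'}_1\lesssim|\nabla F|_1,\qquad|(P^a-P^b)[F]|\lesssim\Delta\ep|\partial_yF|_1.
\end{equation}

By \eqref{eq:N}, $n\Delta\delta\geq\ln(n)/\Delta$. By Lemma \ref{lem:visits}, all $\ell_2$-cells are therefore visited $m_2$ times with probability $1-O(n^{-4})$, if $M_2$ is large. Whether $k$ is kept is known at time $k\Delta$. So, for $a=b$, the normalised sum in \eqref{eq:test} is a martingale with increments $O(\norm F_\infty/n)$. Its predictable variation is at most a constant times
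\[
n^{-1}\big(P^b[F^2]+\ell_2\norm{(Q^b(F^2))'}_1\big)\lesssim n^{-1}\big(|F|_2^2+\norm F_\infty|\nabla F|_1/N\big).
\]

\begin{res}[Freedman \cite{Fre}]
If a martingale starts at 0, has increments bounded by $B$ and predictable variation bounded by $v$, then its terminal value exceeds $\sqrt{2vx}+Bx$ in absolute value with probability at most $2e^{-x}$.
\end{res}

The family $\mathscr F$ has at most $n^2$ elements. For $M_3$ large, with probability $1-O(n^{-4})$, the function $b$ thus satisfies \eqref{eq:test} with $M_3/2$ in place of $M_3$. By continuity, $\hat b$ is then well defined.

From now on, $a=\hat b$. Subtract the sums \eqref{eq:test} for $a$ and $b$, and replace the resulting Riemann sum by an integral. By \eqref{eq:basic}, the error is $O(\ell_2|\nabla F|_1)$. We obtain
\begin{equation}\label{eq:known}
|(P^a-P^b)[F]|\lesssim\tau(F)\quad\text{for all }F\in\mathscr F.
\end{equation}
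The rest of the proof is deterministic.

\paragraph{Step 2: a linear relation for $g$.}
The generator commutes with the semigroup. This fact was used to build moment conditions by Hansen and Scheinkman \cite{HS}. We need it in the following form.

\begin{lem}\label{lem:comm}
Let $f\in C_b^2(\mathbb R^2)$ with $f(x+1,y+1)=f(x,y)$. For $a\in\Hc$, put $D_af=\partial_x(a(x)f)+a(y)\partial_yf$. Then $P^a[D_af-(\Lc_x-\Lc_y)f]=0$.
\end{lem}

Subtracting the identities for $a$ and $b$, we get
\begin{equation}\label{eq:comm}
P^a[D_gf]=-(P^a-P^b)[D_bf-(\Lc_x-\Lc_y)f].
\end{equation}
The next lemma extracts the main terms of \eqref{eq:comm}. Write $[w]_q=\norm w_q+\delta\norm{w'}_q+\delta^2\norm{w''}_q$.

\begin{lem}\label{lem:key}
Let $w$ be smooth and periodic, $\rho\in\{\rho_1,\rho_2\}$ and $F=F_{w,\rho}$. Then
\begin{gather*}
|F|_2\lesssim_\eta\delta\norm{\tilde bw'}_2+\frac{\delta^2}\Delta[w']_2,\qquad
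\norm F_\infty+|\nabla F|_1\lesssim_\eta\Big(1+\frac\delta\Delta\Big)\big(\delta[w']_\infty+[w']_1\big),
\end{gather*}
and the quantity
\[
I(w,\rho)=\int_0^1w(\ph(x))\int\big(g(\ph(x)+t)-g(x)\big)\rho'(t)p(t)\,dt\,dx
\]
satisfies $|I(w,\rho)+(P^a-P^b)[F]|\lesssim_\eta\Delta\ep[w]_1$.
\end{lem}

\paragraph{Step 3: the scales larger than $r_0$.}
Set $g_r=J_r*\chi*g$. Fix $x_0$ and $r$ as in Section \ref{sec:second}, so that $\eta\delta\leq r\lesssim_\eta\delta+\Delta$ and $K\asymp_\eta r/\delta$. Put
\[
A_k=\int_0^1u_k'\,(\chi*g)=g_r(x_k)-g_{2r}(x_k).
\]
Summation by parts gives
\begin{equation}\label{eq:abel}
A_0=\frac1K\sum_{k=0}^{K-1}A_k-\sum_{k=1}^{K-1}\Big(1-\frac kK\Big)(A_k-A_{k-1}).
\end{equation}

The spread controls the first sum. Indeed, $\rho_2'p=\delta\chi'$, so the inner integral in $I(w_2,\rho_2)$ equals $-\delta(\chi*g)'(\ph(x))$, which is $O_\eta(\ep)$. Since $\ph'=1+O(\Delta)$,
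\[
I(w_2,\rho_2)=\frac1K\sum_{k=0}^{K-1}A_k+O_\eta(\Delta\ep r/\delta).
\]

The location controls the second sum. The kernels $\rho_1'p$ and $\chi$ are even and supported by $[-\delta,\delta]$. They have integral 1 and bounded $L^1$-norms. Convolution with either of them thus changes $u_k'$ by $O(\delta^2/r^2)$ in $L^1$. Also, $\ph(x)-x_k=(x-x_{k-1})(1+O(\Delta))$, so $\norm{u_k'\circ\ph-u_{k-1}'}_1\lesssim\Delta$. Hence
\[
I(u_k',\rho_1)=A_k-A_{k-1}+O\big(\ep(\Delta+\delta^2/r^2)\big).
\]
We have $[w_i]_1\lesssim_\eta r/\delta$. Let $F_i=F_{w_i,\rho_i}$. By \eqref{eq:known}, \eqref{eq:abel} and Lemma \ref{lem:key},
\begin{equation}\label{eq:A0}
|A_0|\leq C_\eta\big(\tau(F_1)+\tau(F_2)+\ep\Delta r/\delta\big)+C\ep(K-1)\delta^2/r^2.
\end{equation}

We now bound $\tau(F_i)$. Let $v=|\tilde b(x_0)|$. As $K\Delta\lesssim_\eta\vartheta$ is small, the points $x_k$, $k<K$, lie in a short interval. Along the flow, $\frac d{ds}\tilde b=\tilde b'\tilde b$, so these points form a monotone sequence with $|\tilde b(x_k)|\asymp v$ and gaps of order $v\Delta$. The supports of the $u_k$ therefore overlap at most
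\[
\mu\lesssim\min\{K,1+r/(v\Delta)\}
\]
times, and $|\tilde b|\lesssim v+r$ on these supports. It follows that
\[
[w_i']_2^2\lesssim_\eta\mu K/r^3,\qquad\delta[w_i']_\infty+[w_i']_1\lesssim_\eta1/\delta.
\]
Moreover,
\[
\mu v^2\lesssim1+r/\Delta,\qquad\mu r^2\lesssim_\eta r^3/\delta,\qquad\mu\delta^2/\Delta^2\lesssim_\eta r\delta/\Delta^2,
\]
and each of these three terms is $O_\eta((1+\delta/\Delta)^2)$. By Lemma \ref{lem:key},
\[
|F_i|_2^2\lesssim_\eta\frac\delta{r^2}\,\mu\Big(v+r+\frac\delta\Delta\Big)^2\lesssim_\eta\frac\delta{r^2}\Big(1+\frac\delta\Delta\Big)^2.
\]
By \eqref{eq:theta} and \eqref{eq:N}, $r^2/\delta^3\lesssim_\eta\vartheta/\delta^2\leq N$. Therefore
\[
\tau(F_i)\lesssim_\eta\Big(1+\frac\delta\Delta\Big)\Big(\sqrt{\frac\delta{Nr^2}}+\frac1{N\delta}\Big)\lesssim_\eta\Big(1+\frac\delta\Delta\Big)\sqrt{\frac\delta{Nr^2}}.
\]

We sum \eqref{eq:A0} over the dyadic values of $r$; all the sums are geometric. By \eqref{eq:V} and A\ref{A2},
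\[
(1+\delta/\Delta)^2\delta/r_0^2\lesssim_\eta V(h)\leq Nh^{2\alpha}.
\]
Also, $K-1\leq\eta r/\delta$, and $K=1$ unless $r>\delta/\eta$. Let $r_*$ be the first value $2^jr_0\geq\ell_1/\eta$. We obtain
\begin{equation}\label{eq:large}
|g_{r_0}(x_0)-g_{r_*}(x_0)|\leq C_\eta(h^\alpha+\vartheta\ep)+C\eta^2\ep.
\end{equation}

\paragraph{Step 4: the scales smaller than $r_0$.}
We show that
\begin{equation}\label{eq:small}
|g(x_0)-g_{r_0}(x_0)|\leq C_\eta h^\alpha+C(\eta+\Delta)\ep.
\end{equation}
If $h\geq\eta\delta$, then $r_0=h$ and the left-hand side is $O(h^\alpha+h\norm{g'}_\infty)$. It suffices to use \eqref{eq:interp} with $r=h/\eta$.

If $h<\eta\delta$, we take $f(x,y)=G(y)$ in \eqref{eq:comm}:
\begin{equation}\label{eq:G}
P^a[g(y)G'(y)]+P^a[g'(x)G(y)]=-(P^a-P^b)[b'(x)G(y)+b(y)G'(y)+\Lc G(y)].
\end{equation}
We have $\norm G_1\lesssim\eta\delta$ and $\norm{G'}_1\lesssim1$. By Lemma \ref{lem:dens}(3), the first term of \eqref{eq:G} is
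\[
\int_0^1gG'+O(\Delta\ep)=g(x_0)-g_{r_0}(x_0)+O(h^\alpha+\Delta\ep).
\]
Integrating by parts in $x$, we see that the second term is
\[
-\int_0^1g(x)\,(p'*G)(\ph(x))dx+O(\Delta\ep).
\]
Since $\norm{p'}_1\lesssim\E\Sigma^{-1/2}\lesssim1/\delta$, it is $O((\eta+\Delta)\ep)$.

On the right of \eqref{eq:G}, the function $b'(x)G(y)+(b(y)-b(x_0))G'(y)$ has a $y$-derivative of bounded $|\cdot|_1$-norm. By \eqref{eq:basic}, it contributes $O(\Delta\ep)$. By \eqref{eq:known}, what remains is $O(\tau(G')+\tau(\Lc G))$.

Write $G$ as a sum over dyadic $r\in[h,\eta\delta]$ of functions whose supports have length $O(r)$ and whose $j$-th derivatives are $O(r^{-j})$. By \eqref{eq:gen}, $\norm{\Lc u}_q\lesssim\psi(1/r)(\norm u_q+r^2\norm{u''}_q)$ for any smooth $u$. By A\ref{A2} and $\beta_0>1/2$,
\[
\norm{\Lc G}_2\lesssim\sum_r\sqrt r\,\psi(1/r)\lesssim\sqrt h\,\psi(1/h),\qquad\norm{\Lc G}_\infty+\norm{\Lc G'}_1\lesssim\psi(1/h).
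\]
Finally, $\norm{G'}_2^2+\norm{G'}_\infty+\norm{G''}_1\lesssim1/h$ and $Nh\geq1$. Thus
\[
\tau(G')+\tau(\Lc G)\lesssim\sqrt{V(h)/N}\leq h^\alpha,
\]
and \eqref{eq:small} follows.

\paragraph{Step 5: conclusion.}
The sum of \eqref{eq:large} and \eqref{eq:small} bounds $g-g_{r_*}$ on a grid of mesh $1/n$. The bound extends to all points, because this function has a bounded derivative and $1/n\lesssim h^\alpha$. Moreover, $\norm{g_{r_*}'}_\infty\lesssim\eta\ep/\ell_1$. Choose $\eta$ small, and then $\Delta_0$ small. The oscillation of $g$ on any interval of length $4\ell_1$ is then at most $C_\eta h^\alpha+\ep/4$. Either $\ep\leq4C_\eta h^\alpha$, or \eqref{eq:sign} applies. In both cases, $\ep\leq C_0h^\alpha$. The bound in expectation follows from \eqref{eq:hn}.\qed

\subsection{Proof of Theorem \ref{thm:adapt}}

The quantity $h_n(\alpha)$ is non-decreasing in $\alpha$, so A\ref{A4} holds for every $\alpha_i$. Let $j$ be the largest index with $\alpha_j\leq\alpha$. By Theorem \ref{thm:second}, with probability $1-O(n^{-3})$, we have $\norm{\hat b_i-b}_\infty\leq e_i$ for all $i\leq j$. The selected index is then at least $j$, and $\norm{b^*-b}_\infty\leq2e_j$. By \eqref{eq:hn},
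\[
e_j\leq C_0h_n(\alpha)^{\alpha-1/\ln n}\lesssim h_n(\alpha)^\alpha,
\]
and the exceptional event contributes $O(h_n(\alpha)^{2\alpha})$ to the risk.\qed

\subsection{Proof of Theorem \ref{thm:low}}

The upper bound is Theorem \ref{thm:second}. For the lower bound, we use the following form of \cite[Theorem 2.5]{Tsy}.

\begin{res}\label{res:fano}
Let $b_0,\ldots,b_M$, $M\geq2$, be at mutual distance at least $2s$. Suppose that the Kullback divergence of each law $\Pb_{b_j}$ with respect to $\Pb_{b_0}$ is at most $\ln(M)/16$. Then, under one of these laws, any given estimator has an error at least $s$ with probability at least $1/4$.
\end{res}

\paragraph{Step 1: the hypotheses.}
Put $h=h_n/2$, so that $Nh^{2\alpha}<V(h)$. Let $v=\min(1,R/2)$ and $\ep=c_3h^\alpha$, where $c_3$ is a small constant. Let $K=\lceil h/\delta\rceil$ if $\delta\leq h<\Delta$, and $K=1$ otherwise. Take a smooth function $\Gamma\neq0$, supported by $[0,v]$, with integral 0. Define, periodically,
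\[
G(x)=\ep h\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)\Gamma\Big(\frac{x-kv\Delta}h\Big),\qquad g=G'.
\]
The terms have disjoint supports, so $v+g\in\Hc$ and $\norm g_\infty\asymp\ep$. Their spacing $v\Delta$ is the distance travelled in one step under the constant drift $v$.

If $K=1$, the support of $g$ lies in an arc of length $h\lesssim n^{-c}$. If $K>1$, it lies in an arc of length $O(\Delta^2/\delta)$. This is also $O(n^{-c})$, by \eqref{eq:theta} and because in that case $N<\delta^{-2\alpha-1}\leq\Delta^{-4\alpha-2}$. We can therefore choose $M$ translates $g_j$ of $g$ with disjoint supports and $\ln M\gtrsim\ln n$. Set $b_0=v$ and $b_j=v+g_j$.

We shall use that
\begin{equation}\label{eq:tiny}
\ep\Delta/(h\wedge\delta)\lesssim n^{-c}.
\end{equation}
If $h\geq\delta\vee\Delta$, the left-hand side is at most $(Nh)^{-1/2}$, and we apply A\ref{A4}. Otherwise it is at most $h$, since $\ep\leq h^2$.

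\paragraph{Step 2: reduction to one transition.}
Let $\pi_t$ be the density of $X_t$ modulo 1 under the drift $v+g$. The map $x\mapsto X_t$ is a diffeomorphism of the circle, with derivative at least $e^{-t\norm{g'}_\infty}$. So the transition density modulo 1, integrated over the starting point, is at most $e^{t\norm{g'}_\infty}$. With Lemma \ref{lem:dens}(5), this gives
\[
\norm{\pi_{t+1}}_\infty\leq c_*+(e^{\norm{g'}_\infty}-c_*)\norm{\pi_t}_\infty.
\]
Since $\norm{g'}_\infty\lesssim h$ is small, $\sup_t\norm{\pi_t}_\infty\lesssim1$.

Let $\mathrm{KL}(x)$ be the divergence of $p^{v+g}(x,\cdot)$ with respect to $p^v(x,\cdot)$. By the chain rule and translation invariance, the divergence of each $\Pb_{b_j}$ with respect to $\Pb_{b_0}$ is $O(n\int_0^1\mathrm{KL})$. We shall prove that
\begin{equation}\label{eq:KL}
\int_0^1\mathrm{KL}(x)dx\lesssim\ep^2/V(h)+1/n.
\end{equation}
The divergence is then $O(c_3^2\ln n+1)$, and Result \ref{res:fano} gives the theorem for $c_3$ small.

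\paragraph{Step 3: proof of \eqref{eq:KL}.}
Let $\mathcal O$ be the $h$-neighbourhood of the support of $g$, and $|\mathcal O|$ its measure modulo 1. Set
\[
X_s^0=x+vs+Z_s,\qquad U=\int_0^\Delta\mathbf 1_{\mathcal O}(X_s^0)ds,\qquad l=\sup_x\E U\leq\Delta.
\]
We write $\hat g(\omega)$, $\omega\in2\pi\mathbb Z$, for the Fourier coefficients of $g$.

\begin{lem}\label{lem:KL}
We have
\[
\int_0^1\mathrm{KL}(x)dx\lesssim\sum_{\omega\neq0}|\hat g(\omega)|^2\min\{\mathscr I_1(\omega),\mathscr I_2(\omega)\}+\frac{\ep^4\Delta l^3|\mathcal O|}{(h\wedge\delta)^4}+\frac1n,
\]
where
\[
\mathscr I_1(\omega)=1+\frac{|e^{i\omega v\Delta}-1|^2}{\delta^2\omega^2},\qquad
\mathscr I_2(\omega)=(\delta^{-2}+\omega^2)\Big(\Delta\wedge\frac1{\psi(\omega)}\Big)^2.
\]
\end{lem}

By Parseval's identity,
\begin{equation}\label{eq:comb}
\sum_{\omega\neq0}|\hat g|^2\mathscr I_1=\norm g_2^2+\delta^{-2}\norm{G(\cdot+v\Delta)-G}_2^2\lesssim\ep^2\Big(Kh+\frac{h^3}{K\delta^2}\Big).
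\end{equation}
We have $|\mathcal O|\lesssim Kh$. We call the second term of the lemma the remainder, and distinguish three cases.

\emph{Case $h\geq\delta\vee\Delta$.} The sum with $\mathscr I_2$ is $O(\ep^2h\Delta^2/\delta^2)$. The remainder is $O(h(\ep\Delta/\delta)^4)$, which is smaller by \eqref{eq:tiny}.

\emph{Case $\delta\leq h<\Delta$.} As $K\asymp h/\delta$, the bound \eqref{eq:comb} is $O(\ep^2h^2/\delta)$. The remainder is $O(\ep^2Kh(\ep\Delta^2/\delta^2)^2)$, and $\ep\Delta^2/\delta^2\leq\Delta^4/\delta^2\leq1$.

\emph{Case $h<\delta$.} The bound \eqref{eq:comb} is $O(\ep^2h)$. We also have
\[
|\hat g(\omega)|\lesssim\ep h\min\{(h\omega)^2,(h\omega)^{-2}\},\qquad\psi(\omega)\geq\min\{1,(h\omega)^2\}\psi(1/h),
\]
so the sum with $\mathscr I_2$ is $O(\ep^2/(h\psi(1/h)^2))$. The smaller of these two bounds is $O(\ep^2/V(h))$.

Since $\ep\leq h^2$, the remainder is $O(\ep^2hl^2)$. Bound $\mathbf 1_{\mathcal O}$ by a smooth bump whose Fourier coefficients are $O(h/(1+h^2\omega^2))$. This gives
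\[
l\lesssim h\Delta+\sum_{\omega\neq0}\frac h{(1+h^2\omega^2)\psi(\omega)}\lesssim\frac1{h\psi(1/h)},
\]
where we used $\psi(1/h)\lesssim h^{-2}$. As $l\leq1$ too, the remainder is $O(\ep^2/V(h))$.

In each case, \eqref{eq:KL} holds.\qed

\section{Auxiliary proofs}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:dens}}

(1) We have $\E e^{-u^2\Sigma/2}=e^{-\Delta\psi(u)}$. By A\ref{A2}, $\Delta\psi(u)\geq\kappa(\delta u)^{\beta_0}$ for $u\geq1/\delta$. Integrating against $u^{2k-1}du$ gives the negative moments. Next,
\[
\Pb(\Sigma>M^2\delta^2)\lesssim\E\big(1-e^{-\Sigma/(2M^2\delta^2)}\big)\leq\Delta\psi(1/(M\delta)).
\]
By A\ref{A2}, this is at most $\kappa^{-1}\max(\Delta,M^{-\beta_0})$.

(2) The first claim follows from \eqref{eq:Y}. Let $\ph_s$ be the flow of $\tilde a$ and $d_s=X_s[z]-\ph_s(x)-Z_s^\circ-\lambda_sz$. Then
\[
|d_s|\leq\int_0^s\big(\delta+R(|d_u|+Z^*+|z|)\big)du,
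\]
and Gronwall's lemma gives the second claim.

(3) Put $A=\delta+Z^*$. If $T(z)=\ph(x)+t$, then $|z-t|\lesssim\Delta(A+|t|)$ by (2). Hence
\[
\Big|\frac{\gamma_\Sigma(z)}{T'(z)}-\gamma_\Sigma(t)\Big|\lesssim\Delta\Big(\gamma_\Sigma(t)+(A+|t|)\sup_{|u-t|\leq(A+|t|)/2}|\gamma_\Sigma'(u)|\Big).
\]
The integral in $t$ of the bracket is $O(1+A^2/\Sigma)$, and its expectation is bounded by (1).

(4) By (1), for a large constant $C$, the event
\[
E=\{\delta^2/C\leq\Sigma\leq C\delta^2,\ Z^*\leq C\delta\}
\]
has probability at least $9/10$. Together with (2), this locates the quartiles. On $E$, the conditional density at any point $\ph(x)+O(\delta)$ is at least a constant times $1/\delta$. Restricting $p=\E\gamma_\Sigma$ to $E$ also shows that $p(t)\gtrsim1/\delta$ and $-tp'(t)\gtrsim t^2/\delta^3$ for $|t|\leq\delta$. Since $\int\rho_1'p=-\int\rho_1p'$, the bounds on $c_1$ and $c_2$ follow.

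(5) Modulo 1, the conditional density of $X_\Delta$ is $O(1+\Sigma^{-1/2})$. This gives the upper bound. For the lower bound, perform the same conditioning on $[0,1]$ instead of $[0,\Delta]$. Then $T'\leq e^R$ and $|T(z)-x-z|\leq R$. The conditional density of $X_1$ modulo 1 is thus at least
\[
e^{-R}\sum_{j\in\mathbb Z}\gamma_{S_1}(|y+j-x|+R).
\]
For a fixed $s_0>0$, this is bounded below on $\{S_1\geq s_0\}$. This event has probability at least $1-e^{-\psi(1)}-s_0/2$, which is bounded below for $s_0$ small. The Markov property extends the bound to $t\geq1$.\qed

\subsection{Proof of Lemma \ref{lem:visits}}

Let $j=\lceil1/\Delta\rceil$, and cut the half-sample into blocks of $2j$ indices. Let $Y$ be the number of visits during the second half of a block. Expectations below are conditional on the past at the beginning of the block. By Lemma \ref{lem:dens}(5) and the Markov property,
\[
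\E Y\geq c_*j\ell,\qquad\E Y^2\leq D\,\E Y,\qquad\text{where }D=1+Cj\min(1,\ell/\delta).
\]
The inequality $e^{-y}\leq1-y+y^2/2$ gives $\E e^{-Y/D}\leq e^{-c_*j\ell/(2D)}$. We iterate over the blocks, whose number is of order $n/j$, and apply Markov's inequality. For $c_0$ small, there are fewer than $c_0n\ell$ visits with probability at most $e^{-c_0n\ell/D}$. Finally, $n\ell/D\gtrsim\min\{n\ell,n\Delta(\ell\vee\delta)\}$.\qed

\subsection{Proof of Lemma \ref{lem:comm}}

Let $\mathscr A=a\partial+\Lc$ and let $P_t$ be the semigroup of $X$. Since $a\in C_b^2$, $P_\Delta u\in C_b^2$ for $u\in C_c^\infty$. Differentiating $P_tP_\Delta u=P_\Delta P_tu$ at $t=0$ gives $\mathscr AP_\Delta u=P_\Delta\mathscr Au$. Integrate this against $w\in C_c^\infty$ and use the symmetry of $\Lc$. For $f_0(x,y)=w(x)u(y)$, we get
\[
\int_{\mathbb R}Q^a\big(D_af_0-(\Lc_x-\Lc_y)f_0\big)(x)dx=0.
\]
This identity is linear in $f_0$. By dominated convergence, it is preserved under bounded pointwise convergence of $f_0$ and its derivatives up to order 2, provided the supports in $x$ stay in a fixed compact set. It therefore extends to $C_c^2(\mathbb R^2)$, and then to $f_0(x,y)=w(x)f(x,y)$. Choose $w$ with $\sum_jw(\cdot+j)=1$ and fold the integral onto $[0,1]$.\qed

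\subsection{Proof of Lemma \ref{lem:key}}

Constants may depend on $\eta$ here. The function $\rho$ is supported by $[-\delta,\delta]$ and $|\rho^{(j)}|\lesssim\delta^{1-j}$ for $j\leq3$. The flow satisfies
\begin{equation}\label{eq:flow}
\ph'=1+O(\Delta),\qquad\ph''=O(\Delta),\qquad\tilde b\circ\ph=\ph'\,\tilde b.
\end{equation}
Write $\Phi u(x,y)=u(\ph(x),y)$ and $|u|_q^\circ=\sup_t\norm{u(\cdot,\cdot+t)}_q$. Then $|\Phi u|_q\asymp|u|_q^\circ$, and the norm $|\cdot|_q^\circ$ is invariant under translations of either variable.

\paragraph{Bounds on $F$.}
We have $(\partial_x^2-\partial_y^2)f^\circ=w''\rho-2w'\rho'$. The operators $H_s^x$ and $H_s^y$ are commuting contractions, so
\[
|(H_s^x-H_s^y)f^\circ|_q^\circ\lesssim s(\norm{w'}_q+\delta\norm{w''}_q).
\]
On the other hand,
\[
(H_s^x-H_s^y)f^\circ(x,x+t)=\int(w(x+z)-w(x))\rho(t-z)\gamma_s(z)dz.
\]
As $|z|\gamma_s(z)\leq1$, the same norm is also at most $\norm{w'}_q\norm\rho_1\lesssim\delta^2\norm{w'}_q$. By \eqref{eq:gen} with $r=\delta$, for $1\leq q\leq\infty$,
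\[
|(\Lc_x-\Lc_y)f^\circ|_q^\circ\lesssim\frac{\delta^2}\Delta(\norm{w'}_q+\delta\norm{w''}_q).
\]
This bounds $|F|_2$ and $\norm F_\infty$. The derivatives of $F^\circ$ are combinations of $\tilde b'w'\rho$ and of the functions $F^\circ$ built from $(w',\rho)$ and $(w,\rho')$. The same estimate therefore bounds $|\nabla F|_1$.

\paragraph{Left-hand side of \eqref{eq:comm}.}
Take $f=\Phi f^\circ$ and write $t=y-\ph(x)$. Then
\[
D_gf=(g\cdot w\circ\ph)'(x)\rho(t)+\big(g(y)-g(x)\ph'(x)\big)w(\ph(x))\rho'(t).
\]
The derivative in $x$ of $\E\rho(X_\Delta-\ph(x))$ is $O(\Delta)$. After an integration by parts, the first term thus contributes $O(\Delta\ep\norm w_1)$. For the second, we use \eqref{eq:flow} and Lemma \ref{lem:dens}(3). We get
\[
P^a[D_gf]=I(w,\rho)+O(\Delta\ep\norm w_1).
\]

\paragraph{Right-hand side of \eqref{eq:comm}.}
We have $D_bf-(\Lc_x-\Lc_y)f=F+E_1-E_2$, where $E_2=(\Lc_x\Phi-\Phi\Lc_x)f^\circ$ and
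\[
E_1=b'(x)f+\big(b(x)\ph'(x)-\tilde b(\ph(x))\big)w'(\ph(x))\rho(t)+\big(b(y)-b(x)\ph'(x)\big)w(\ph(x))\rho'(t).
\]
By \eqref{eq:basic}, it is enough to show that $|\partial_yE_i|_1\lesssim[w]_1$. For $E_1$, this follows from \eqref{eq:flow} and $\norm{b-\tilde b}_\infty\leq\delta$, which show that both differences in parentheses are $O(\delta)$ when $|t|\leq\delta$.

For $E_2$, let all operators act on $x$. By \eqref{eq:flow}, the kernel of $\Phi^{-1}H_s\Phi-H_s$ at $(x,z)$ is $O(\Delta\gamma_{2s}(z-x))$. Hence
\[
|(H_s\Phi-\Phi H_s)u|_1\lesssim\Delta|u|_1^\circ,
\]
and $H_s$ is uniformly bounded for the norm $|\cdot|_1$. We also have
\begin{gather*}
H_s\Phi-\Phi H_s=\frac12\int_0^sH_{s-s'}(\partial^2\Phi-\Phi\partial^2)H_{s'}\,ds',\\
(\partial^2\Phi-\Phi\partial^2)u=(\ph'^2-1)\Phi\partial^2u+\ph''\Phi\partial u.
\end{gather*}
This gives the second bound $C\Delta s(|\partial^2u|_1^\circ+|\partial u|_1^\circ)$. For $u=\partial_yf^\circ$, the smaller of the two bounds is $O(\Delta(1\wedge s/\delta^2)[w]_1)$. By \eqref{eq:gen},
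\[
|\partial_yE_2|_1\lesssim\Delta\psi(1/\delta)[w]_1=[w]_1,
\]
which ends the proof.\qed

\subsection{Proof of Lemma \ref{lem:KL}}

\paragraph{Expansion of the likelihood ratio.}
We work under the drift $v$, so that $X_\Delta=x+v\Delta+Z_\Delta$. Let $T$ and $X[\cdot]$ be associated with the drift $v+g$, and let $z=T^{-1}(X_\Delta)$. Given $\mathscr G$, the likelihood ratio is
\[
\Lambda=\frac{\gamma_\Sigma(z)}{\gamma_\Sigma(Z_\Delta)T'(z)}.
\]
Put $I=Z_\Delta-z=\int_0^\Delta g(X_s[z])ds$. Then
\[
\ln\Lambda=\frac{Z_\Delta I}\Sigma-\frac{I^2}{2\Sigma}-\ln T'(z),\qquad X_s[z]-X_s^0=\int_0^sg(X_u[z])du-\lambda_sI.
\]
By \eqref{eq:tiny}, $|X_s[z]-X_s^0|<h$. So $g(X_s[z])$ and $g'(X_s[z])$ vanish unless $X_s^0\in\mathcal O$, and in fact $|X_s[z]-X_s^0|\lesssim\ep U$. By \eqref{eq:Y}, $\partial_zX_s[z]=\lambda_s+O(\ep U/h)$. As $\norm{g^{(j)}}_\infty\lesssim\ep h^{-j}$, we obtain
\[
I=\int_0^\Delta g(X_s^0)ds+O\Big(\frac{\ep^2U^2}h\Big),\qquad
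T'(z)=1+\int_0^\Delta\lambda_sg'(X_s^0)ds+O\Big(\frac{\ep^2U^2}{h^2}\Big).
\]
Set
\[
\Lambda_1=\int_0^\Delta\Big(\frac{Z_\Delta}\Sigma g(X_s^0)-\lambda_sg'(X_s^0)\Big)ds,\qquad
\Xi=1+\frac\delta{\sqrt\Sigma}+\frac{\delta|Z_\Delta|}\Sigma,\qquad\varrho=\frac{\ep U\Xi}{h\wedge\delta}.
\]
We have shown that $|\Lambda_1|\lesssim\varrho$ and $|\ln\Lambda-\Lambda_1|\lesssim\varrho^2$.

We now add $S$, but not the bridge, to the observation. This can only increase the divergence. Let a bar denote expectation given $(S,Z_\Delta)$, so that
\[
\mathrm{KL}(x)\leq\E[\bar\Lambda\ln\bar\Lambda-\bar\Lambda+1].
\]
The function $\Theta(u)=(1+|u|)\ln(1+|u|)-|u|$ is convex, and satisfies
\[
\Theta(u)\leq u^2,\qquad\Theta(u+u')\leq2\Theta(u)+2\Theta(u'),\qquad y\ln y-y+1\lesssim\Theta(y-1).
\]
By Jensen's inequality,
\begin{equation}\label{eq:split}
\mathrm{KL}(x)\lesssim\E\bar\Lambda_1^2+\E\Theta(\Lambda-1-\Lambda_1).
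\end{equation}

\paragraph{Bound of the second term.}
On $\{\varrho>1\}$, we have $\Theta(\Lambda-1-\Lambda_1)\lesssim(1+\Lambda)\varrho^2$. By Lemma \ref{lem:dens}(1), every moment of $\Xi$ is bounded. This is also true under the measure $\Lambda\,d\Pb$, under which $z$ is conditionally $\mathscr N(0,\Sigma)$ and $|Z_\Delta-z|\lesssim\delta$. By \eqref{eq:tiny}, $\varrho\lesssim n^{-c}\Xi$. So this event contributes $O(1/n)$.

On $\{\varrho\leq1\}$, we have $\Theta(\Lambda-1-\Lambda_1)\lesssim\varrho^4$. The Markov property gives $\E U^7\leq7!\,l^6\E U$, and $\int_0^1U\,dx=\Delta|\mathcal O|$ for every path of $Z$. By the Cauchy--Schwarz inequality,
\[
\int_0^1\E[U^4\Xi^4]dx\leq\Big(\int_0^1\E U^7dx\Big)^{1/2}\Big(\int_0^1\E[U\Xi^8]dx\Big)^{1/2}\lesssim l^3\Delta|\mathcal O|.
\]
This gives the last two terms of the lemma.

\paragraph{Bound of the first term.}
Given $(S,Z_\Delta)$, the variable $Z_s^\circ$ is centred Gaussian with variance $\Sigma\lambda_s(1-\lambda_s)$. Hence $\bar\Lambda_1=\sum_\omega\hat g(\omega)e^{i\omega x}m(\omega)$, where
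\[
m(\omega)=\int_0^\Delta e^{i\omega vs}A(\lambda_s)ds,\qquad
A(\lambda)=\Big(\frac{Z_\Delta}\Sigma-i\omega\lambda\Big)e^{i\omega\lambda Z_\Delta-\omega^2\Sigma\lambda(1-\lambda)/2}.
\]
By \eqref{eq:split} and Parseval's identity, it remains to show that $\E|m(\omega)|^2\lesssim\mathscr I_j(\omega)$ for $j=1,2$.

First,
\[
\int_0^1|A'|\leq|\omega|\Big(1+\Big(\frac{|Z_\Delta|}{\sqrt\Sigma}+|\omega|\sqrt\Sigma\Big)^2\Big)\int_0^1e^{-\omega^2\Sigma\lambda(1-\lambda)/2}d\lambda\lesssim|\omega|\Big(1+\frac{Z_\Delta^2}\Sigma\Big).
\]
Since $\lambda_s$ is monotone, this bounds the total variation of $s\mapsto A(\lambda_s)$. We separate the constant $A(0)$ and integrate the rest by parts:
\[
|m(\omega)|\lesssim\frac{|Z_\Delta|}\Sigma\,\frac{|e^{i\omega v\Delta}-1|}{|\omega|}+1+\frac{Z_\Delta^2}\Sigma.
\]
This gives the bound $\mathscr I_1$.

Secondly, $\Sigma\lambda_s(1-\lambda_s)\geq\min(S_s,\Sigma-S_s)/2$, so
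\[
|m(\omega)|\leq\Big(\frac{|Z_\Delta|}\Sigma+|\omega|\Big)\int_0^\Delta\big(e^{-\omega^2S_s/4}+e^{-\omega^2(\Sigma-S_s)/4}\big)ds.
\]
By time reversal, the integrals of the two exponentials have the same law. They are at most $\Delta$. As $S$ is non-decreasing and $\E e^{-\omega^2S_s/4}\leq e^{-s\psi(\omega)/2}$, their fourth moment is at most
\[
4\int_0^\infty s^3e^{-s\psi(\omega)/2}ds\lesssim\psi(\omega)^{-4}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:dens}(1) give the bound $\mathscr I_2$.\qed

\end{document}
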